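# Incompatible Levels And A Pivot Lower Bound For Continuous Deformation Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous deformation algorithm has to connect the triangulations on consecutive levels. We show that this may be impossible with small simplices unless vertices are inserted between the levels. For $n\ge2$, every periodic triangulation of $R^n$ is combinatorially isomorphic to a periodic triangulation $W$ such that no two translated dilates of $W$ of different sizes can be connected with bounded mesh and no new vertices. Suppose that geometrically shrinking dilates of $W$ serve as the levels over a polytope, with no vertices between them. Then, for almost every interior point $x^*$ and every Lipschitz, strongly monotone stationary point problem with solution $x^*$, at least $\varepsilon^{-1+o(1)}$ pivots are needed to reach a level of mesh $\varepsilon$. The exponent cannot be raised, and Freudenthal's triangulation allows $O(\log(1/\varepsilon))$ pivots. In the plane, two nonobtuse triangulations of a convex polygon can always be connected with small simplices, whereas the lower bound holds for suitable levels whose angles exceed a right angle by arbitrarily little.

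## 1. Introduction

Consider a full-dimensional polytope $K\subseteq R^n$, $n\ge2$, and a continuous map $f:K\to R^n$. A point $x\in K$ is stationary for $f$ when

$$(z-x)\cdot f(x)\le0\quad\text{for all } z\in K. \tag{1.1}$$

Continuous deformation algorithms approximate such a point by following a path through a triangulation of $K\times[0,\infty)$ whose levels carry finer and finer triangulations $T_0,T_1,\ldots$ of $K$. The method goes back to Eaves [9] and Eaves and Saigal [10]. Todd [20] compared its triangulations by counting the simplices met by line segments. Van der Laan and Talman [16], Shamir [19], Broadie and Eaves [3] and Dang [5] constructed triangulations with a variable refinement factor, for levels of particular types. Dai and Yamamoto [4] gave an algorithm on simple polytopes. Their implementation passes from $T_k$ to $T_{k+1}$ using the vertices of these two levels only, provided that both levels subdivide a common subdivision of $K$ in a prescribed manner.

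It is natural to ask whether a better construction could dispense with this proviso. Two triangulations of $K$ can always be connected without new vertices if large simplices are allowed. This follows from the lifting technique of Goodman and Pach [13] and the Cayley trick [14, 6]; see also Bern [2] on extending a triangulation of the boundary of a polyhedron. The error bound of [4], however, needs small simplices. We know of no earlier lower bound on their size, or on the resulting number of pivots, that holds for all ways of connecting two levels and exceeds the order imposed by the two grid sizes.

In this paper we show that some compatibility condition is indispensable, even when all levels are dilates of one periodic triangulation. In Section 3 we give a criterion which rules out every connection with small simplices and no new vertices. We show that any periodic triangulation can be bent so that its own dilates meet the criterion. For such levels, shrinking geometrically, the algorithm is exponentially slow in the number of digits of the grid size, on all Lipschitz, strongly monotone problems whose solution is interior and lies outside a null set. In Section 4 we show that the exponent in this bound is exact, and that the right angle is the exact threshold for the obstruction in the plane. The lower bounds concern geometric triangulations in a fixed dimension. They do not apply to restarts or to abstract pseudomanifolds.

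Integrating closed differential forms over a lifted tiling is a known way to constrain its slope; see Kalugin and Katz [15], and Bédaride and Fernique [1] for the related use of Grassmann coordinates. The minors relations in the theory of microstructure [18] are of the same kind. Forms with constant coefficients see only the directions of faces, which are the same for a triangulation and its dilates. Our proof uses instead two identities whose coefficients depend on the positions of the faces within their periods.

## 2. Preliminaries

In this section we describe the simplices between two levels and relate their size to the number of pivots.

Triangulations are locally finite and face-to-face. A triangulation of $R^n$ is *periodic* if it is invariant under a lattice of rank $n$. Two triangulations *agree* on a set if the same faces meet that set. We write $E(\sigma)$ for the linear space parallel to a cell $\sigma$, and $B(z,\rho)$ for an open Euclidean ball. The *mesh* of a triangulation is the supremum of the diameters of its simplices. For simplices in $R^n\times R$, diameters are measured after projection to $R^n$.

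**DEFINITION 2.1.** Let $\Omega$ be $K$ or $R^n$. A triangulation $\mathcal T$ of $\Omega\times[0,1]$ has *ends* $T_0,T_1$ if it induces $T_i$ on $\Omega\times\{i\}$. A vertex $(x,t)$ with $0<t<1$ is *intermediate*. If there is no such vertex, $\mathcal T$ is a *bridge* from $T_0$ to $T_1$.

An $(n+1)$-simplex without intermediate vertices has the form

$$\sigma_0*\sigma_1=\operatorname{conv}\big((\sigma_0\times\{0\})\cup(\sigma_1\times\{1\})\big),$$

where $\sigma_i$ is a face of $T_i$ and $E(\sigma_0)\oplus E(\sigma_1)=R^n$. We call any pair of cells with this last property *complementary*, and denote by $P$ the projection onto $E(\sigma_0)$ along $E(\sigma_1)$. The pair is *mixed* if both cells have positive dimension. Otherwise $P$ is $0$ or $I$.

For $(x,t)\in\sigma_0*\sigma_1$ with $0<t<1$, there are unique $x_i\in\sigma_i$ such that $x=(1-t)x_0+tx_1$. On a bridge, $x_0$ and $x_1$ are continuous functions of $(x,t)$, and $x_1$ extends continuously to $t=1$ by $x_1=x$. Put

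$$X_i(z)=x_i(z,1/2),\qquad D(z)=\|X_0(z)-z\|=\|X_1(z)-z\|.$$

We call $D$ the *displacement*. Clearly $2D\le\operatorname{mesh}\mathcal T$. The cells $(\sigma_0+\sigma_1)/2$ subdivide $\Omega$, and on each of them $X_0$ and $X_1$ are affine with derivatives

$$X_0'=2P,\qquad X_1'=2(I-P). \tag{2.1}$$

Now let $\Omega=K$. Let $\Phi$ be the piecewise linear interpolant of $(x,t)\mapsto f(x)$ on a bridge $\mathcal T$, and let $\Phi_i$ be the interpolant of $f$ on $T_i$. Then

$$\Phi(x,t)=(1-t)\Phi_0(x_0)+t\Phi_1(x_1). \tag{2.2}$$

Let $Z(f,\mathcal T)$ be the set of $(x,t)$ such that $x$ is stationary for $\Phi(\cdot,t)$.

**DEFINITION 2.2.** $N(f,\mathcal T)$ is the infimum of the number of simplices of $\mathcal T$ needed to cover a path in $Z(f,\mathcal T)$ from $t=0$ to $t=1$.

Above level $0$, the path of the algorithm consists of stationary points of $\Phi(\cdot,t)$ [4, Theorem 3.1.3], and each pivot traverses a segment inside one simplex. Hence the algorithm spends at least $N(f,\mathcal T)$ pivots in crossing the bridge, whether or not it descends on the way. The heights at which the levels are placed play no role.

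For $x^*\in\operatorname{int}K$, let $\mathcal F(x^*)$ be the class of Lipschitz maps $f$ with $f(x^*)=0$ such that, for some $\mu>0$,

$$(x^*-x)\cdot f(x)\ge\mu\|x-x^*\|^2\quad\text{for all }x\in K. \tag{2.3}$$

It contains every Lipschitz $f$ with zero $x^*$ for which $-f$ is strongly monotone, and in particular $f(x)=x^*-x$.

**LEMMA 2.1.** For each $f\in\mathcal F(x^*)$ there is a constant $C_f$ with the following property. For every bridge $\mathcal T$ over $K$ there is a point $z\in K$ such that

$$\|z-x^*\|+D(z)\le C_f\big(N(f,\mathcal T)\operatorname{mesh}T_1+\operatorname{mesh}T_0\big).$$

*Proof.* Let $m_i=\operatorname{mesh}T_i$ and let $\Lambda$ be a Lipschitz constant of $f$, so that $\|\Phi_i-f\|\le\Lambda m_i$. Take a path covered by $N=N(f,\mathcal T)$ simplices, with last point $(x',1)$. Since $(x^*-x')\cdot\Phi_1(x')\le0$, inequality (2.3) gives $\|x'-x^*\|\le\Lambda m_1/\mu$.

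Let $(z,1/2)$ be the last point of the path at height $1/2$. From there on, $x_1$ runs from $X_1(z)$ to $x'$ through a connected set covered by $N$ faces of $T_1$. Thus

$$\|X_1(z)-x^*\|\le(N+\Lambda/\mu)m_1.$$

If $z\in\operatorname{int}K$, then $\Phi(z,1/2)=0$, and (2.2) and (2.3) give

$$\mu\|X_0(z)-x^*\|\le\|f(X_0(z))\|\le\Lambda\big(m_0+m_1+\|X_1(z)-x^*\|\big).$$

If $z\in\partial K$, then $X_1(z)\in\partial K$, and so

$$\|X_0(z)-x^*\|\le\frac{\operatorname{diam}K}{\operatorname{dist}(x^*,\partial K)}\,\|X_1(z)-x^*\|.$$

In both cases the assertion follows from $\|z-x^*\|+D(z)\le\|X_0(z)-x^*\|+\|X_1(z)-x^*\|$. □

We shall use two standard identities for a Lipschitz map $X$ from $B=B(z_0,3\rho)$ to $R^n$. First, for a vector $d$ and a Lipschitz function $g$ with compact support in $B$,

$$\int_B\nabla g\cdot(\operatorname{adj}X')d=0. \tag{2.4}$$

This is Piola's identity [11, Section 8.1], extended to Lipschitz maps by mollification. Second, if $\sup_B\|X(z)-z\|<\rho$ and $\zeta$ is continuous with support in $B(z_0,\rho)$, then

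$$\int_B\zeta(X)\det X'=\int_{R^n}\zeta. \tag{2.5}$$

This is the change of variables formula with degree [12], since $X$ has degree one over $B(z_0,\rho)$.

## 3. Levels Which Cannot Be Connected

In this section we prove a general lower bound on the displacement, construct triangulations to which it applies, and derive the lower bound for the algorithm.

### 3.1. Obstructed Pairs of Triangulations

**DEFINITION 3.1.1.** An ordered pair $(W_0,W_1)$ of periodic triangulations of $R^n$ is *obstructed* if there are a linear functional $\ell\ne0$, a vector $u\ne0$ with $\ell(u)=0$, a continuous function $\chi:R^2\to[-1,1]$, a smooth function $H(\alpha,\beta)$ on $R^2$ and a constant $C_0$ such that:

(1) for every mixed complementary pair of faces $\sigma_0$ of $W_0$ and $\sigma_1$ of $W_1$, and all $w_i\in\sigma_i$,

$$\ell(Pu)\ne0\quad\text{and}\quad\chi(\ell(w_0),\ell(w_1))\,\ell(Pu)\ge0;$$

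(2) everywhere on $R^2$,

$$|H(\alpha,\beta)-(\beta-\alpha)|\le C_0,\qquad H_\alpha\le0,\qquad|H_\beta|\le C_0|\chi|.$$

Think of $\ell(w_0)$ and $\ell(w_1)$ as the phases of the two faces. By (1), each value of $\ell(X_0(z)-z)$ at which $\chi\ne0$ can be crossed in only one direction as $z$ moves along a line parallel to $u$. So mixed cells with $\chi\ne0$ are rare when the displacement is small. By (2), the upper phase can keep gaining on the lower phase only inside such cells. It must keep gaining, because the upper level is finer.

**LEMMA 3.1.1.** For each obstructed pair $(W_0,W_1)$ there is a constant $c\in(0,1]$ with the following property. Let $0<\delta_1<\delta_0$, let $b_0,b_1\in R^n$, and let $B(z_0,4\rho)\subseteq\Omega$. Let $\mathcal T$ triangulate $\Omega\times[0,1]$, with ends $T_i$ that agree with $\delta_iW_i+b_i$ on $B(z_0,4\rho)$. Suppose no simplex meeting $B(z_0,3\rho)\times\{1/2\}$ has an intermediate vertex. Then

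$$\sup_{B(z_0,3\rho)}D\ \ge\ c\rho\,(1-\delta_1/\delta_0)-\delta_1. \tag{3.1.1}$$

*Proof.* Write $B=B(z_0,3\rho)$ and $h=\sup_BD$. We may assume $h<\rho$. Then $X_i(B)\subseteq B(z_0,4\rho)$, so every cell meeting $B$ comes from faces of $\delta_0W_0+b_0$ and $\delta_1W_1+b_1$. By periodicity its projection $P$ belongs to a finite list which depends only on $(W_0,W_1)$. All constants below depend only on the data of Definition 3.1.1.

Define on $B$

$$\xi(z)=\ell(X_0(z)-z),\qquad\theta_i(z)=\ell(X_i(z)-b_i)/\delta_i.$$

Then

$$\theta_0=\frac{\ell(z-b_0)+\xi}{\delta_0},\qquad\theta_1=\frac{\ell(z-b_1)-\xi}{\delta_1}. \tag{3.1.2}$$

Let $G$ be the part of $B$ covered by mixed cells. The functions $\chi$, $H$, $H_\alpha$ and $H_\beta$ are evaluated at $(\theta_0,\theta_1)$ throughout.

We first show that

$$\int_G|\chi|\le Ch\rho^{n-1}. \tag{3.1.3}$$

On a chord of $B$ parallel to $u$, the value $\ell(z)$ is constant. By (3.1.2), $\chi=\tilde\chi(\xi)$ on this chord for a continuous function $\tilde\chi$ with $|\tilde\chi|\le1$. Parametrize the chord with velocity $u$. The integral of $\chi\,\partial_u\xi$ along it equals the integral of $\tilde\chi$ between the two end values of $\xi$, which is at most $2\|\ell\|h$. By Fubini's theorem,

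$$\int_B\chi\,\partial_u\xi\le Ch\rho^{n-1}.$$

By (2.1), $\partial_u\xi=2\ell(Pu)$. This vanishes when $P$ is $0$ or $I$. On mixed cells, condition (1) gives $\chi\,\partial_u\xi=2|\chi||\ell(Pu)|$, and $|\ell(Pu)|$ has a positive minimum over the finite list. This proves (3.1.3).

Next choose $d$ with $\ell(d)=1$, and put

$$J=\det X_0',\qquad Y=(\operatorname{adj}X_0')d.$$

Then $J\in\{0,2^n\}$ and $X_0'Y=Jd$. The vector $X_1'Y$ is bounded by a constant. It vanishes outside $G$, because $X_1'=0$ when $P=I$, and $Y=0$ when $P=0$. The last statement uses $n\ge2$.

Fix a smooth probability density $\varphi_1$ supported in the open unit ball, and let $\varphi(x)=\varphi_1((x-z_0)/\rho)$. The function $g=\varphi(X_0)H$ vanishes outside $B(z_0,2\rho)$. Hence (2.4) gives

$$0=\int_B(\partial_d\varphi)(X_0)\,HJ+\frac1{\delta_0}\int_B\varphi(X_0)H_\alpha J+\frac1{\delta_1}\int_G\varphi(X_0)H_\beta\,\ell(X_1'Y).$$

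The second term is nonpositive. The third is at most $Ch\rho^{n-1}/\delta_1$, by condition (2) and (3.1.3). Therefore

$$-\int_B(\partial_d\varphi)(X_0)\,HJ\le Ch\rho^{n-1}/\delta_1. \tag{3.1.4}$$

On the other hand $\ell(X_1)=\ell(X_0)-2\xi$, so condition (2) gives

$$H=\Big(\frac1{\delta_1}-\frac1{\delta_0}\Big)\ell(X_0)+H_*+O(1+h/\delta_1),$$

where $H_*$ does not depend on $z$. Substitute this into (3.1.4) and use (2.5), $J\ge0$, and

$$\int\partial_d\varphi=0,\qquad-\int\ell\,\partial_d\varphi=\rho^n,\qquad\int|\partial_d\varphi|=O(\rho^{n-1}).$$

We obtain

$$\Big(\frac1{\delta_1}-\frac1{\delta_0}\Big)\rho^n\le C\rho^{n-1}(1+h/\delta_1).$$

Multiplication by $\delta_1/\rho^{n-1}$ yields (3.1.1). □

### 3.2. Bending a Periodic Triangulation

We now make a triangulation which is obstructed against itself. Its vertices are obtained from those of a given triangulation by a long transverse wave.

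**THEOREM 3.2.1.** Let $V$ be a periodic triangulation of $R^n$, $n\ge2$. There is a homeomorphism $S$ of $R^n$, affine on each simplex of $V$, such that $W=S(V)$ is a periodic triangulation and $(W,W)$ is obstructed.

*Proof.* Rationality refers to the period lattice of $V$. Let $\mathcal E$ be the finite set of spaces $E(\sigma)$ for faces $\sigma$ of $V$ with $1\le\dim\sigma\le n-1$. Choose a rational vector $u$ which lies in none of them. Call a pair $E_0,E_1\in\mathcal E$ *admissible* if

$$\Pi=(E_0+Ru)\cap(E_1+Ru)$$

has dimension two. Among the functionals vanishing at $u$, those vanishing on a given such plane form a proper subspace. So there is a nonzero rational functional $\lambda$ with $\lambda(u)=0$ which vanishes identically on none of these planes. Scale it to take integer values on the lattice.

For an admissible pair, $E_i\cap\Pi$ is a line not containing $u$, and the kernel of $\lambda$ on $\Pi$ is $Ru$. Hence there are unique $e_i\in E_i\cap\Pi$ with $\lambda(e_i)=1$, and

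$$e_0-e_1=\gamma u \tag{3.2.1}$$

for a real number $\gamma$. Let $\Gamma$ be the largest $|\gamma|$ over all admissible pairs, and let $A=4(\Gamma+1)$.

For a large integer $M$ put

$$\ell=\lambda/M,\qquad\psi(x)=\frac{AM}{2\pi}\sin2\pi\ell(x).$$

Let $\Psi$ be the piecewise linear interpolant of $\psi$ on $V$, and define

$$S(x)=x+\Psi(x)u.$$

The second derivatives of $\psi$ are $O(1/M)$, and $V$ has finitely many simplices up to translation. So the derivative of $\Psi$ on an $n$-simplex $\tau$ satisfies

$$\Psi'_\tau=A\cos(2\pi\ell(x))\,\lambda+O(1/M)\quad\text{for all }x\in\tau, \tag{3.2.2}$$

uniformly in $\tau$. In particular $|\Psi'_\tau(u)|\le1/2$ for large $M$. Then $S$ maps each line parallel to $u$ increasingly onto itself. It is a continuous bijection at bounded distance from the identity, and hence a homeomorphism. It commutes with translation by $M$ times any lattice vector, so $W$ is a periodic triangulation. Note that $\ell\circ S=\ell$.

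We verify condition (1). Let $(S\sigma_0,S\sigma_1)$ be a mixed complementary pair, and put $E_i=E(\sigma_i)$. The spaces $E_i+Ru=E(S\sigma_i)+Ru$ span $R^n$, and their dimensions add up to $n+2$. Thus $E_0,E_1$ is admissible. Choose an $n$-simplex $\tau_i$ of $V$ containing $\sigma_i$, and let

$$\hat e_i=e_i+\Psi'_{\tau_i}(e_i)u\in E(S\sigma_i).$$

By (3.2.1),

$$\hat e_0-\hat e_1=su,\qquad s=\gamma+\Psi'_{\tau_0}(e_0)-\Psi'_{\tau_1}(e_1).$$

The vectors $\hat e_0,\hat e_1$ are nonzero and lie in complementary spaces, so $s\ne0$. It follows that $Pu=\hat e_0/s$ and

$$\ell(Pu)=1/(Ms)\ne0.$$

Put $\Delta(\alpha,\beta)=\cos2\pi\alpha-\cos2\pi\beta$. If $M$ is large enough, (3.2.2) shows that for all such pairs and all $w_i\in S\sigma_i$,

$$|s-A\,\Delta(\ell(w_0),\ell(w_1))|<\Gamma+1=A/4.$$

So $\ell(Pu)$ has the sign of $\Delta$ whenever $|\Delta|\ge1/4$. Condition (1) therefore holds with

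$$\chi=\operatorname{sign}(\Delta)\,\min\{1,\max\{0,4|\Delta|-1\}\}.$$

It remains to find $H$. Define a nondecreasing step function by

$$\kappa(\alpha)=\frac{j+1}2\quad\text{for}\quad\frac j2-\frac14\le\alpha<\frac j2+\frac14,\quad j\text{ an integer}.$$

Let $\omega$ be a smooth probability density supported in $[-1/16,1/16]$, and let

$$H(\alpha,\beta)=\iint\big\lfloor\beta-\beta'-\kappa(\alpha-\alpha')\big\rfloor\,\omega(\alpha')\omega(\beta')\,d\alpha'd\beta'.$$

This function is smooth and nonincreasing in $\alpha$. Since $\kappa(\alpha)-\alpha$ is bounded, so is $H-(\beta-\alpha)$. Moreover

$$H_\beta=\int\omega(\alpha')\sum_{i=-\infty}^{\infty}\omega\big(\beta-\kappa(\alpha-\alpha')-i\big)\,d\alpha'$$

is bounded. If $H_\beta\ne0$, there are integers $i,j$ with $|\alpha-j/2|\le5/16$ and $|\beta-(j+1)/2-i|\le1/16$. In that case

$$(-1)^j\Delta(\alpha,\beta)\ge\cos\frac{5\pi}8+\cos\frac\pi8>\frac12,$$

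so $|\chi|=1$. This proves condition (2). □

For example, let $V$ be Freudenthal's triangulation of the plane, with edges $(1,0)$, $(0,1)$ and $(1,1)$. We can take $u=(1,-1)$ and let $\lambda$ be the sum of the coordinates, so that $\Gamma=1$ and $A=8$. For $M=256$, the second derivative of $\psi$ as a function of $\lambda$ is at most $\pi/16$ in absolute value, which suffices for both estimates above. Thus $W$ is obtained by moving the vertex $(i,j)$ to

$$(i,j)+\frac{1024}{\pi}\sin\frac{\pi(i+j)}{128}\,(1,-1).$$

**COROLLARY 3.2.2.** Let $W$ be as in Theorem 3.2.1 and let $0<\delta_1<\delta_0$. No bridge from $\delta_0W+b_0$ to $\delta_1W+b_1$ has finite mesh. More precisely, there is a constant $C$ depending only on $W$ such that, in a triangulation of $R^n\times[0,1]$ with these ends and mesh $m<\infty$, every ball of radius $Cm/(1-\delta_1/\delta_0)$ contains the projection of an intermediate vertex.

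*Proof.* If $B(z_0,3\rho+m)$ contains no such projection, Lemma 3.1.1 gives

$$c\rho(1-\delta_1/\delta_0)\le m/2+\delta_1.$$

Since $m\ge\delta_1\operatorname{mesh}W$, the right side is $O(m)$. □

### 3.3. The Number of Pivots

We return to a sequence of levels $T_0,T_1,\ldots$ on $K$.

**ASSUMPTION.** There are numbers $\delta_k>0$ and $r<1$, a nonempty open set $U\subseteq\operatorname{int}K$, vectors $b_k$, and periodic triangulations $W_k$ taken from a finite list, such that:

(i) $\delta_{k+1}\le r\delta_k$ and $\operatorname{mesh}T_k=O(\delta_k)$;

(ii) on each compact subset of $U$, $T_k$ agrees with $\delta_kW_k+b_k$ for all large $k$;

(iii) each pair $(W_k,W_{k+1})$ is obstructed.

Such levels exist on every $K$ and for all grid sizes with $\delta_{k+1}\le r\delta_k$. Take $W$ from Theorem 3.2.1, intersect the simplices of $\delta_kW+b_k$ with $K$, and triangulate the pieces by pulling their vertices in a fixed order [6]. We call the result the *levels cut from* $W$. Simplices contained in $K$ are unchanged, so the Assumption holds with $U=\operatorname{int}K$. One may also cut along the cones $vF$ used in [4, Section 3], taking for $U$ the union of their interiors.

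**THEOREM 3.3.1.** Suppose the Assumption holds, and let $\mathcal T_k$ be an arbitrary bridge from $T_k$ to $T_{k+1}$ for each $k$.

(a) $\liminf_k\operatorname{mesh}\mathcal T_k>0$.

(b) There is a constant $\nu$ such that, for almost every $x^*\in U$, every $f\in\mathcal F(x^*)$ satisfies

$$N(f,\mathcal T_k)\ge\frac1{k^{\nu}\,\delta_{k+1}}\quad\text{for all sufficiently large }k. \tag{3.3.1}$$

The exceptional null set does not depend on $f$.

*Proof.* Let $D_k$ be the displacement of $\mathcal T_k$. Fix a ball $B=B(z^*,\rho_0)$ such that the closure of $B(z^*,2\rho_0)$ lies in $U$. Consider only $k$ so large that the agreement in (ii) holds on the larger ball for $T_k$ and $T_{k+1}$. Let $c$ be the least of the constants of Lemma 3.1.1 for the finitely many pairs $(W_k,W_{k+1})$. That lemma with $\rho=\rho_0/4$ proves (a).

Put $\tilde D_k=\min\{D_k,\rho_0\}$. If $z\in B$ and $D_k(z)<\rho_0$, every cell containing $z$ comes from faces of the two periodic triangulations. On these cells $\|2P-I\|\le L$, where $L$ depends only on the finite list. By (2.1) and the convexity of $B$, the function $\tilde D_k$ is $L$-Lipschitz on $B$.

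We next show, by the usual argument for porous sets, that $D_k$ is seldom small. Let $c_1=c(1-r)/32$, and choose an integer $m\ge2$ with $L\sqrt n/m\le c_1$. Let $Q\subseteq B$ be a closed cube of side $s$ with $c_1s\ge\delta_{k+1}$. Lemma 3.1.1 with $\rho=s/8$ gives a point of $Q$ at which $D_k\ge3c_1s$. Note that $3c_1s\le\rho_0$. Divide $Q$ into $m^n$ equal cubes. By the Lipschitz bound, $D_k\ge2c_1s$ throughout one of them.

Fix a closed cube $Q_0\subseteq B$ of side $s_0$, and let $h\ge\delta_{k+1}$. Subdivide $Q_0$, discard the subcube just found, and repeat in each remaining subcube as long as its side $s$ satisfies $c_1s\ge h$. No discarded cube contains a point with $D_k\le h$. There are at least $\log_m(c_1s_0/h)$ rounds, and each multiplies the remaining volume by $1-m^{-n}$. Hence

$$\operatorname{vol}\{z\in Q_0\mid D_k(z)\le h\}\le s_0^n\Big(\frac h{c_1s_0}\Big)^{a},\qquad a=-\log_m(1-m^{-n})>0. \tag{3.3.2}$$

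The exponent $a$ does not depend on $B$ or $Q_0$.

Since $\delta_k\le r^k\delta_0$, we may take $h=k^{-2/a}$ for large $k$. The bounds (3.3.2) are then summable. By the Borel–Cantelli lemma, almost every $x^*\in Q_0$ satisfies

$$\tilde D_k(x^*)\ge k^{-2/a}\quad\text{for all large }k.$$

Fix such an $x^*$ and any $f\in\mathcal F(x^*)$. Let $z$ be the point supplied by Lemma 2.1 for $\mathcal T_k$. If $z\in B$, then $\tilde D_k(x^*)\le D_k(z)+L\|z-x^*\|$. If $z\notin B$, then

$$\tilde D_k(x^*)\le\rho_0\le\frac{\rho_0\,\|z-x^*\|}{\operatorname{dist}(x^*,\partial B)}.$$

In either case, for all large $k$,

$$k^{-2/a}\le C\big(N(f,\mathcal T_k)\,\delta_{k+1}+\delta_k\big)$$

with $C$ independent of $k$. As $\delta_k$ decreases at least geometrically, (3.3.1) follows with $\nu=1+2/a$. Countably many cubes $Q_0$ cover $U$, which completes the proof. □

By (a), no triangulation of $K\times[0,\infty)$ having these levels and no other vertices meets the requirement of [4, Section 3.1] that the simplices shrink as $t$ grows. Part (b) gives the cost of running the algorithm nevertheless. Since $k=O(\log(1/\delta_k))$ and $\operatorname{mesh}T_k$ is of order $\delta_k$, reaching a level of mesh at most $\varepsilon$ takes at least $\varepsilon^{-1+o(1)}$ pivots.

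## 4. Sharpness of the Lower Bound

In this section we compare Theorem 3.3.1 with what can be achieved. We do not require the bridges to subdivide the cones $vF$. As in [4, Section 4], these are needed only on level $0$.

Call a sequence of levels *uniform*, with nonincreasing grid sizes $\delta_k$, if $\operatorname{mesh}T_k=O(\delta_k)$ and each ball of radius $\delta_k$ meets $O(1)$ simplices of $T_k$. Levels cut from a periodic triangulation are uniform, because each piece has a bounded number of vertices.

The upper bounds rest on the following form of the known lifting construction [13, 14, 6]. We include its short proof.

**LEMMA 4.1.** For $i=0,1$, let $g_i$ be a convex function on $K$ which is affine on each simplex of $T_i$. For every $w\in R^n$ outside finitely many hyperplanes, there is a bridge from $T_0$ to $T_1$ which refines a subdivision $\mathcal C$ of $K\times[0,1]$ with the following properties. The hyperplanes and $\mathcal C$ do not depend on the choice of $T_0,T_1$. Each full-dimensional cell of $\mathcal C$ is $F_0*F_1$ for a complementary pair of the form

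$$F_0=\operatorname*{argmin}_{x\in K}\,(g_0(x)-p\cdot x),\qquad F_1=\operatorname*{argmin}_{x\in K}\,(g_1(x)+w\cdot x-p\cdot x), \tag{4.1}$$

where $p\in R^n$.

*Proof.* Obtain $\mathcal C$ by projecting the lower faces of the convex hull of the points $(x,0,g_0(x))$ and $(x,1,g_1(x)+w\cdot x)$, $x\in K$. Its full-dimensional cells have the form (4.1), with $E(F_0)+E(F_1)=R^n$. Each $F_i$ is one of the finitely many faces of the subdivision of $K$ into maximal domains of linearity of $g_i$.

For each pair of such faces whose direction spaces share a nonzero vector, fix one such vector $e$. If the pair occurs in (4.1), then $w\cdot e$ is the slope of $g_0|F_0$ along $e$ minus that of $g_1|F_1$. This confines $w$ to a hyperplane. For all other $w$ the pairs which occur are complementary.

The simplices $\sigma_0*\sigma_1$, with $\sigma_i$ running through the triangulation induced by $T_i$ on $F_i$, then triangulate $F_0*F_1$. They induce the same construction on each face, so they fit together into a bridge. □

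**LEMMA 4.2.** If in Lemma 4.1 we have $|g_i(x)-\|x\|^2|\le\eta^2$ on $K$ for $i=0,1$, then there is a bridge of mesh at most $4\eta$.

*Proof.* Choose $w$ so small that $|w\cdot x|\le\eta^2$ on $K$. Let $x_p$ minimize $q(x)=\|x\|^2-p\cdot x$ on $K$. Both functions minimized in (4.1) are within $2\eta^2$ of $q$. Hence every $x\in F_0\cup F_1$ satisfies

$$\|x-x_p\|^2\le q(x)-q(x_p)\le4\eta^2.$$

So each cell of $\mathcal C$ projects into a ball of radius $2\eta$. □

**THEOREM 4.3.**

(a) Every uniform sequence of levels has bridges $\mathcal T_k$ such that, for each $x^*\in\operatorname{int}K$ and $f(x)=x^*-x$, the set $Z(f,\mathcal T_k)$ is covered by $O(1/\delta_{k+1})$ simplices.

(b) Let the levels be cut from a periodic triangulation which subdivides the unit cubes of the integer grid, with $\delta_k/\delta_{k+1}\ge1$ bounded. Then there are bridges $\mathcal T_k$ of mesh $O(\delta_k)$ such that, for each $x^*\in\operatorname{int}K$ and $f\in\mathcal F(x^*)$, the number of simplices meeting $Z(f,\mathcal T_k)$ is bounded independently of $k$.

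*Proof.* (a) Apply Lemma 4.1 with $g_0=g_1=0$, using the same $\mathcal C$ for all $k$. Here $Z(f,\mathcal T_k)=\{x^*\}\times[0,1]$, and $\mathcal C$ cuts this segment into a bounded number of parts. On each part, $(1-t)x_0$ and $tx_1$ are affine in $t$, so $x_0$ and $x_1$ move monotonically along segments of $K$. By uniformity these segments meet $O(1/\delta_{k+1})$ faces of $T_k$ and $T_{k+1}$, each during an interval of $t$. The endpoints of these intervals divide $[0,1]$ into $O(1/\delta_{k+1})$ pieces, over each of which the vertical segment stays in one simplex.

(b) Interpolate the square of each coordinate linearly between consecutive grid values of level $k$, and add the results. The sum is convex, affine on each grid cube, and within $n\delta_k^2/4$ of $\|x\|^2$. Lemma 4.2 gives bridges of mesh $O(\delta_k)$.

Let $\Lambda$ be a Lipschitz constant of $f$. For $(x,t)\in Z(f,\mathcal T_k)$,

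$$\mu\|x-x^*\|^2\le(x^*-x)\cdot(f(x)-\Phi(x,t))\le\Lambda\,\|x-x^*\|\operatorname{mesh}\mathcal T_k.$$

So every vertex of a simplex meeting $Z(f,\mathcal T_k)$ projects to within $O(\delta_k)$ of $x^*$. By uniformity the two levels have a bounded number of such vertices. □

Part (a) shows that (3.3.1) is exact up to the factor $k^\nu$. Part (b) applies to Freudenthal's triangulation. With $\delta_k=2^{-k}$, its path reaches mesh $\varepsilon$ through $O(\log(1/\varepsilon))$ simplices, while the combinatorially identical triangulation of Theorem 3.2.1 forces $\varepsilon^{-1+o(1)}$.

The triangulation of Theorem 3.2.1 is strongly sheared. If two different periodic triangulations may alternate, an arbitrarily small distortion suffices in the plane.

**THEOREM 4.4.** Let $n=2$.

(a) Any two triangulations $T_0,T_1$ of a convex polygon with all angles at most $\pi/2$ have a bridge of mesh at most $4\max_i\operatorname{mesh}T_i$.

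(b) For every $\vartheta>0$ there is a uniform sequence of levels on a square, with $\delta_k=2^{-k}$ and all angles in $[\pi/4-\vartheta,\ \pi/2+\vartheta]$, which satisfies the Assumption. Thus both conclusions of Theorem 3.3.1 hold for it.

*Proof.* (a) The two angles opposite an interior edge add up to at most $\pi$. This is the Delaunay condition, so the interpolant $g_i$ of $\|x\|^2$ on $T_i$ is convex [6]. If $x$ has barycentric coordinates $\lambda_j$ in a triangle with vertices $v_j$, then

$$0\le g_i(x)-\|x\|^2=\sum_j\lambda_j\|v_j-x\|^2\le(\operatorname{mesh}T_i)^2.$$

Now apply Lemma 4.2.

(b) Let $K=[-1,1]^2$. Let $V_+$ and $V_-$ be the triangulations of the integer grid with diagonals $(1,1)$ and $(1,-1)$, respectively. Choose a Lipschitz map $y:R^2\to R^2$ which vanishes outside $\operatorname{int}K$ and interchanges the two coordinates on $[-1/2,1/2]^2$. Use the upper sign for even $k$ and the lower sign for odd $k$. Obtain $T_k$ from the restriction of $2^{-k}V_\pm$ to $K$ by moving each vertex $x$ to $x\pm\eta y(x)$, where $\eta>0$ is small.

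The partial derivatives of the interpolant of $y$ on $2^{-k}V_\pm$ are difference quotients of $y$, so they are bounded independently of $k$. For small $\eta$, moving the vertices therefore defines a piecewise linear homeomorphism of the plane which is the identity outside $K$ and has derivative $I+O(\eta)$. So the $T_k$ are uniform levels on $K$, with angles within $O(\eta)$ of $\pi/4$ or $\pi/2$.

On $U=(-1/4,1/4)^2$ and for large $k$, the level $T_k$ agrees with $2^{-k}W_\pm$, where

$$W_\pm=\begin{pmatrix}1&\pm\eta\\ \pm\eta&1\end{pmatrix}V_\pm.$$

The edges of $W_+$ have slopes $\eta,1,1/\eta$, and those of $W_-$ have the opposite slopes. Let $\ell$ be the first coordinate and let $u=(0,1)$. A mixed complementary pair consists of two edges, with slopes $s_0$ and $s_1$, and

$$\ell(Pu)=1/(s_0-s_1).$$

This is always positive for $(W_+,W_-)$ and always negative for $(W_-,W_+)$. Both pairs are thus obstructed, with $H(\alpha,\beta)=\beta-\alpha$ and with $\chi=1$ and $\chi=-1$, respectively. □

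For $\eta=0$ the levels in the last proof subdivide the grid squares, and the proof of Theorem 4.3(b) gives a bounded number of simplices per level. For every sufficiently small $\eta>0$, every choice of bridges and almost every $x^*\in U$, each problem in $\mathcal F(x^*)$ needs at least $2^{k-O(\log k)}$ pivots to pass from level $k$ to level $k+1$.
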